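# Linear-Time Algorithms for CDT-Type Subproblems: The Complex Case with a Slater Point, and Any Fixed Number of Constraints for Most Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Ma and Yang showed that a nonconvex quadratic can be minimized over two balls in $\mathbb C^n$ to accuracy $\epsilon$ in time $O(m\sqrt{\rho/\epsilon}\log(n/\delta))$. Here $m$ is the number of nonzero entries, $\rho$ is the scale of the objective and $\delta$ is the failure probability. We extend this theorem in two directions. First, we replace the second ball by an arbitrary Hermitian quadratic constraint with a known Slater point. The bound is unchanged, except that $\rho$ increases by a term that vanishes for a ball. Second, we dispense with hidden convexity. Consider a real or complex problem with a ball constraint and a fixed number of other, possibly indefinite, normalized quadratic constraints. For all matrices and linear terms, and all right-hand sides (including the squared radius) outside a set of measure $\theta$, we find an exactly feasible $\epsilon$-optimal point, or detect infeasibility, in time $\theta^{-O(1)}m\sqrt{\rho/\epsilon}\log(n/\delta)$. In this second result $\rho$ also bounds the linear term of the objective. It applies to the real CDT subproblem even when there is a duality gap.

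**Keywords:** CDT subproblem; hidden convexity; joint numerical range; cap covering; linear-time global algorithm

**MSC:** 90C20; 90C26; 52A27

## 1. Introduction

The Celis–Dennis–Tapia (CDT) subproblem [2] adds a second quadratic constraint to the trust region subproblem (TRS). We ask when such problems can be solved globally at the cost of one approximate eigenvalue computation. The first problem we study is

$$
\begin{aligned}
(\mathrm{CDT}_{\mathbb C})\quad \min\ & f(w)=w^HAw+2\,\mathrm{Re}(b^Hw)\\
\text{s.t. }& \|w\|\le 1,\quad g(w)=w^HBw+2\,\mathrm{Re}(c^Hw)+d\le0,\quad w\in\mathbb C^n,
\end{aligned}
$$

where $A$ and $B$ are Hermitian. The case $B=I$ is the uniform problem UCDT of Xu, Ma and Yang [1]. The second problem is

$$
\begin{aligned}
\mathrm{QP}(y)\quad \min\ & f_0(w)\\
\text{s.t. }& f_1(w)=\|w\|^2\le y_1,\quad f_i(w)\le y_i\ \ (2\le i\le k),\quad w\in\mathbb R^n,
\end{aligned}
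$$

where $f_i(w)=w^TA_iw+2b_i^Tw$ with $A_i$ symmetric for $i\ne1$. The real CDT subproblem has $k=2$. Complex problems take this form after separating real and imaginary parts.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathrm{val}(\cdot)$ for the optimal value, and $|\cdot|$ for the measure of a subset of $\mathbb R$. The number $m\ge n$ bounds the total number of nonzero matrix entries, and $0<\delta\le1/2$. Time is counted in real arithmetic operations. As in [1], finding the roots of a polynomial of bounded degree has unit cost.

**Assumption 1.** For $(\mathrm{CDT}_{\mathbb C})$, we are given $\rho>0$ and $\tau,\beta\ge0$ with $\|A\|\le\rho$ and $\|B-\tau I\|\le\beta$. We are also given $\hat w$ with $\|\hat w\|\le1$ and $g(\hat w)=-\gamma<0$. Put
$$\Lambda=(2\rho+4\|b\|)/\gamma,\qquad \hat\rho=\rho+\beta\Lambda .$$

**Assumption 2.** For $\mathrm{QP}(y)$, the number $k$ is fixed and $n\ge k$. The data are scaled so that $\|A_0\|+2\|b_0\|\le\rho$, $\|A_i\|+2\|b_i\|\le1$ for $i\ge2$, and $y\in Y=[0,1]\times[-1,1]^{k-1}$.

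Hazan and Koren [3] gave the first linear-time algorithm for TRS. Algorithms based on a convex reformulation followed [4,5], as did extensions to one indefinite constraint [6,7]. All of them use hidden convexity.

The real CDT subproblem can have a duality gap [8]. Convex relaxations that narrow it are still being developed [9], and an exact one is known for two balls [10]. Building on [11,12], Bienstock [13] proved polynomial solvability for any fixed number of constraints. Further polynomial algorithms for CDT appear in [14,15]. These algorithms do not run in time linear in $m$.

Over $\mathbb C$, strong duality holds for two strictly feasible constraints [16,17]. Xu, Ma and Yang [1, Theorem 5] solved UCDT in time $O(m\sqrt{\rho/\epsilon}\log(n/\delta))$. In their Remarks 2 and 3 they note that no linear-time algorithm is known for the general complex problem, and that their method does not apply over $\mathbb R$.

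We prove two results.

- Under Assumption 1, $(\mathrm{CDT}_{\mathbb C})$ can be solved in time $O(m\sqrt{\hat\rho/\epsilon}\log(n/\delta))$ (Theorem 4). For UCDT one has $\hat\rho=\rho$, which gives the theorem of [1].
- Under Assumption 2, for all $y$ outside a set of measure $\theta$, $\mathrm{QP}(y)$ can be solved in time $\theta^{-O(1)}m\sqrt{\rho/\epsilon}\log(n/\delta)$ (Theorem 5). The exponent of $\epsilon$ does not depend on $k$. No convexity, spectral gap or Slater point is assumed.

To our knowledge both results are new. The first follows the dual search and linear programming recovery of [3], with an accuracy schedule that avoids an extra factor $\log(1/\epsilon)$. Univariate search with adjustable accuracy is studied in [18,19].

The second is a guarantee in the spirit of smoothed analysis [20], with only $k$ numbers perturbed. It uses subspaces spanned by eigenvectors of a matrix family, as in eigenvalue optimization [21]. The eigenvectors are selected by adapting economic cap coverings [22], together with the hierarchies of Macbeath regions and their polar correspondence from [23,24]. We prove the covering facts that we need.

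Section 2 develops the structure of the two problems. Section 3 gives the algorithms and their complexity, and Section 4 concludes.

## 2. Hidden Convexity and a Substitute for It

### 2.1. Rounding on a Complex Line

We use hidden convexity of $(\mathrm{CDT}_{\mathbb C})$ through an explicit form of the rank-one reduction of Huang and Zhang [17].

**Lemma 1.** *Given $w_1,w_2\in\mathbb C^n$ and $\alpha\in[0,1]$, one can find in time $O(m)$ a vector $w$ such that $\psi(w)\le\alpha\psi(w_1)+(1-\alpha)\psi(w_2)$ for each $\psi\in\{f,g,\|\cdot\|^2\}$.*

**Proof.** Let $w_0=\alpha w_1+(1-\alpha)w_2$ and $u=\sqrt{\alpha(1-\alpha)}\,(w_1-w_2)$. If $\psi$ has quadratic part $M$, the right-hand side equals $\psi(w_0)+u^HMu$. If $u=0$, take $w=w_0$. Otherwise, for $\zeta\in\mathbb C$,
$$\psi(w_0+\zeta u)-\psi(w_0)-u^HMu=a_\psi\cdot(|\zeta|^2-1,\ 2\,\mathrm{Re}\,\zeta,\ 2\,\mathrm{Im}\,\zeta),$$
where $a_\psi\in\mathbb R^3$ has first coordinate $u^HMu$.

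Choose a unit vector $e$ orthogonal to $a_g$ and $a_{\|\cdot\|^2}$, with $a_f\cdot e\le0$. Since $\|u\|^2>0$, we have $e_1\ne1$. For $\zeta=(e_2+ie_3)/(1-e_1)$, the vector in parentheses equals $2e/(1-e_1)$. So $w=w_0+\zeta u$ works. $\square$

### 2.2. Restriction of QP(y) to a Subspace

In the rest of this section we consider $\mathrm{QP}(y)$, with the objective scaled so that $\rho=1$. Whenever this problem is discussed, $C$ and the implied constants depend only on $k$.

Put $p=k+1$, index the coordinates of $\mathbb R^p$ by $0,\dots,k$, and let $\mathbb B$ be its closed unit ball. For $x=(\xi,v,\omega)\in\mathbb R\times\mathbb R^n\times\mathbb R$, define $q(x)\in\mathbb R^p$ by
$$q_1(x)=\|v\|^2+\omega^2,\qquad q_i(x)=v^TA_iv+2\xi b_i^Tv\quad(i\ne1).$$
Then $q_i(x)=x^TH_ix$ with $H_i$ symmetric and $\|H_i\|\le1$. Write $H(\nu)=\sum_i\nu_iH_i$. Define
$$Q=\{s\in[0,3]^p:s_1=0\},\qquad z(t,y)=\frac{(t,y)}{1+y_1},$$
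and, for a subspace $U\subseteq\mathbb R^{n+2}$,
$$W(U)=\{q(x):x\in U,\ \|x\|=1\}+Q .$$
The set $W(U)$ is compact and in general nonconvex.

**Lemma 2.** *Let $E\subseteq\mathbb R^n$ be a subspace and $y_1>-1$. If $z(t,y)\in W(\mathbb R\times E\times\mathbb R)$, then some $w\in E$ satisfies $f_0(w)\le t$ and $f_i(w)\le y_i$ for $1\le i\le k$. The converse holds for $y\in Y$ and $t\in[-1,2]$.*

**Proof.** If $z(t,y)=q(x)+s$, then $\xi^2=1-q_1(x)=1/(1+y_1)$, and $w=v/\xi$ works. Conversely, take $x=(1,w,\sqrt{y_1-\|w\|^2})/\sqrt{1+y_1}$. Since $|f_i|\le1$ on the unit ball, $z(t,y)-q(x)\in Q$. $\square$

Let $\dim U\ge p$ and let $\nu\in\mathbb R^p$ be a unit vector. Take orthonormal eigenvectors $x_1,\dots,x_p$ of the compression of $H(\nu)$ to $U$, belonging to its $p$ largest eigenvalues in nonincreasing order. Take $s$ maximizing $\nu\cdot s$ over $Q$. For any such choice we call $q(x_j)+s$ a *critical point of $U$* with *direction* $\nu$ and *order* $j$.

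The next lemma is a second-order condition of the kind introduced in [8].

**Lemma 3.** *If $\dim U\ge p$ and $z\notin W(U)$, then every point of $W(U)$ nearest to $z$ is a critical point of $U$.*

**Proof.** Let $z'=q(x)+s$ be a nearest point and $\nu=(z-z')/\|z-z'\|$. By first-order optimality, $s$ maximizes $\nu\cdot s$ over $Q$, and $x$ is an eigenvector of the compression of $H(\nu)$. Let $\lambda$ be its eigenvalue.

Suppose that $p$ eigenvalues exceed $\lambda$, and let $X$ be spanned by $p$ corresponding orthonormal eigenvectors. The $p$ linear forms $u\mapsto u^TH_ix$ are dependent on $X$, because $\sum_i\nu_iu^TH_ix=\lambda u^Tx=0$. So they all vanish at some unit vector $u\in X$. Then
$$q(x\cos\alpha+u\sin\alpha)=q(x)+\sin^2\alpha\,\big(q(u)-q(x)\big),\qquad \nu\cdot\big(q(u)-q(x)\big)>0 .$$
For small $\alpha\ne0$ this gives a point of $W(U)$ nearer to $z$, a contradiction. Hence $x$ can be taken as $x_j$ for some $j\le p$. $\square$

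The following lemma takes the place of hidden convexity. Away from critical points, membership in $W(\mathbb R^{n+2})$ can be decided in a subspace.

**Lemma 4.** *Let $\dim V\ge p$, and let $\mathcal U$ be the family of subspaces that contain $V$ and have dimension $\min\{\dim V+1,n+2\}$. Suppose an open ball $\mathcal O$ meets $W(\mathbb R^{n+2})$ and contains no critical point of any $U\in\mathcal U$. Then $\mathcal O\subseteq W(U)$ for every $U\in\mathcal U$.*

**Proof.** The family $\mathcal U$ is a projective space or a single point, so $\mathcal O\times\mathcal U$ is connected. The function $(z,U)\mapsto\operatorname{dist}(z,W(U))$ is continuous on this space, so its zero set is closed. The zero set is nonempty, because every unit vector lies in some $U\in\mathcal U$.

It is also open. If $(z,U)$ is close enough to a zero, then the points of $W(U)$ nearest to $z$ lie in $\mathcal O$. They are not critical, so $z\in W(U)$ by Lemma 3. Therefore the function vanishes identically. $\square$

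### 2.3. Enclosing the Critical Points

We now enclose the critical points of all subspaces in $\mathcal U$ at once, using only approximate eigenvectors. For $1\le j\le p$ let
$$\sigma_j^U(\nu)=\max\Big\{\sum_{i\le j}\nu\cdot q(u_i):u_1,\dots,u_j\in U\text{ orthonormal}\Big\}.$$
By Ky Fan's principle, this is the sum of the $j$ largest eigenvalues of the compression of $H(\nu)$. We omit $U$ when it is the whole space. Put
$$\sigma_Q(\nu)=\max_{s\in Q}\nu\cdot s,\qquad F=\sigma_Q+\sigma_1+\dots+\sigma_p .$$
Then $F$ is the support function of a compact convex set $K\subseteq R\,\mathbb B$, where $R=3p^3$. For $\mu\in\mathbb R^p$ and $0<\eta\le2R$, define
$$D_\mu(h)=F(\mu+h)+F(\mu-h)-2F(\mu),\qquad S_\eta(\mu)=\{h\in\mathbb B:D_\mu(h)\le\eta\}.$$
The function $D_\mu$ is even and convex, and $0\le D_\mu(h)\le2R\|h\|$. Thus $S_\eta(\mu)$ is a symmetric convex body, and
$$\tfrac{\eta}{2R}\mathbb B\subseteq S_\eta(\mu)\subseteq S_{2\eta}(\mu)\subseteq2S_\eta(\mu).\tag{1}$$
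We drop the subscript when $\eta$ is fixed, and write $S^\circ$ for the polar of $S$. With $\kappa=2^{-12}$, we call $\mu+\kappa S(\mu)$ the *core* of $\mu$.

**Lemma 5.**

*(i) If $\nu-\mu\in\frac18S(\mu)$, then $\frac14S(\mu)\subseteq S(\nu)\subseteq4S(\mu)$.*

*(ii) If the cores of $\mu$ and $\nu$ meet, then $S(\nu)\subseteq16S(\mu)$ and $\nu-\mu\in17\kappa S(\mu)$.*

**Proof.** Let $z\in K$ maximize $\mu\cdot z$. The function $\nu'\mapsto F(\nu')-\nu'\cdot z$ is nonnegative, vanishes at $\mu$, and has the same second differences as $F$. Hence it is at most $\eta$ on $\mu+S(\mu)$.

Suppose $\nu-\mu\in\frac12S(\mu)$. For $h\in\frac12S(\mu)$ we get $D_\nu(h)\le2\eta$, and so $D_\nu(h/2)\le\eta$. Thus $\frac14S(\mu)\subseteq S(\nu)$. Under the hypothesis of (i) this gives $\mu-\nu\in\frac12S(\nu)$, and we may exchange $\mu$ and $\nu$. This proves (i). For (ii), apply (i) twice at a common point of the cores. $\square$

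The next estimate is our version of the economic cap covering theorem [22,24].

**Lemma 6.** *If unit vectors $\nu_a$ have pairwise disjoint cores, then $\sum_a\operatorname{vol}\big(\eta S(\nu_a)^\circ\big)\le C\eta$.*

**Proof.** Write $S_a=S(\nu_a)$ and $G_a=\{z\in K:\nu_a\cdot z\ge F(\nu_a)-\eta\}+\eta\mathbb B$. Each $z\in G_a$ satisfies
$$\nu\cdot z\le F(\nu)+\eta\|\nu\|\ \text{ for all }\nu,\qquad\nu_a\cdot z\ge F(\nu_a)-2\eta.\tag{2}$$

*Step 1: each $G_a$ is large.* Let $h$ be a boundary point of $S_a$. We claim that $h\cdot z$ varies by at least $\eta$ over $G_a$. This is clear if $\|h\|=1$. Otherwise $D_{\nu_a}(h)=\eta$. Let $z_0,z_\pm\in K$ maximize the linear forms $\nu_a$ and $\nu_a\pm h$, and put $\Delta_\pm=F(\nu_a)-\nu_a\cdot z_\pm\ge0$. Then
$$h\cdot(z_+-z_-)=\eta+\Delta_++\Delta_- .$$
With $\alpha=\eta/(\eta+\Delta_++\Delta_-)$, the points $z_0+\alpha(z_\pm-z_0)$ lie in $G_a$ and prove the claim.

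Consequently $\eta S_a^\circ\subseteq G_a-G_a$. By Minkowski's classical inclusion, a convex body $G\subset\mathbb R^p$ with centroid $0$ satisfies $-G\subseteq pG$. Hence $G_a\supseteq z_a+\frac{\eta}{p+1}S_a^\circ$, where $z_a$ is the centroid of $G_a$. Put
$$G_a'=z_a+\tfrac{\eta}{2p+2}S_a^\circ .$$

*Step 2: the sets $G'_a$ have bounded overlap.* Fix $z$, and let
$$X=\{\nu\in2\mathbb B:F(\nu)-\nu\cdot z\le7\eta\}.$$
Suppose $z\in G_a'$. For $h\in S_a$, (2) gives
$$
\begin{aligned}
F(\nu_a+h)-(\nu_a+h)\cdot z&=D_{\nu_a}(h)+2\big(F(\nu_a)-\nu_a\cdot z\big)-\big(F(\nu_a-h)-(\nu_a-h)\cdot z\big)\\
&\le\eta+4\eta+2\eta .
\end{aligned}
$$
For $\nu\in X$ and $z'\in z+\frac{\eta}{2p+2}S_a^\circ\subseteq G_a$, it gives
$$(z'-z)\cdot(\nu-\nu_a)=\nu\cdot(z'-z)+\nu_a\cdot(z-z')\le9\eta+3\eta .$$
Together these show that
$$\nu_a+S_a\subseteq X\subseteq\nu_a+24(p+1)S_a .$$
So the core of $\nu_a$ lies in $X$ and fills at least a fixed fraction of its volume. The cores are disjoint, so $z$ lies in at most $C$ of the sets $G'_a$.

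*Step 3: the union is small.* Given $z\in G_a$, choose a signed coordinate vector $e$ with $\nu_a\cdot e\ge1/\sqrt p$. By (2), translation by $4\sqrt p\,\eta e$ moves $z$ out of the convex set $K+\eta\mathbb B\subseteq3R\,\mathbb B$. On each line parallel to $e$, the points of this set that are moved out have measure at most $4\sqrt p\,\eta$. There are $2p$ choices of $e$, so $\operatorname{vol}(\bigcup_aG_a)\le C\eta$. Steps 1 and 2 now give the result. $\square$

A *cell* of tolerance $\eta$ consists of a unit vector $\mu$, a symmetric polytope $P$ with at most $C$ vertices, and orthonormal vectors $u_1,\dots,u_p\in\mathbb R^{n+2}$, such that
$$P\subseteq S_\eta(\mu)\subseteq8P,\qquad\sum_{i\le j}\mu\cdot q(u_i)\ge\sigma_j(\mu)-\eta\quad(1\le j\le p).\tag{3}$$
Its core is the core of $\mu$, and its *region* is $\mu+\frac18P$. Fix a maximizer $s_\mu$ of $\mu\cdot s$ over $Q$. The *enclosures* of the cell are the polytopes
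$$Z_j=q(u_j)+s_\mu+19\eta P^\circ\qquad(1\le j\le p).$$

**Lemma 7.** *Let $U$ contain the vectors $u_1,\dots,u_p$ of a cell. If $z$ is a critical point of $U$ with order $j$ and direction $\nu\in\mu+\frac12S(\mu)$, then $z+\eta\mathbb B\subseteq Z_j$.*

**Proof.** Write $S=S(\mu)$ and $z=q(x_j)+s$. Put $a_j=\sum_{i\le j}q(x_i)$ and $\tilde a_j=\sum_{i\le j}q(u_i)$.

The function $e(\nu')=\sigma_j^U(\nu')-\nu'\cdot\tilde a_j$ is nonnegative, because the $u_i$ lie in $U$. Also $\sigma_j^U\le\sigma_j$, and the second differences of $\sigma_j$ are at most those of $F$. For $h\in S$, (3) therefore gives
$$e(\mu+h)\le e(\mu+h)+e(\mu-h)\le D_\mu(h)+2\eta\le3\eta .$$
Since $a_j$ is a subgradient of $\sigma_j^U$ at $\nu$, and $\nu+h/2\in\mu+S$,
$$\tfrac12(a_j-\tilde a_j)\cdot h\le e(\nu+h/2)-e(\nu)\le3\eta .$$
Hence $a_j-\tilde a_j\in6\eta S^\circ$.

The same holds for $a_{j-1}-\tilde a_{j-1}$, which is zero if $j=1$. The same argument with $\sigma_Q$ gives $s-s_\mu\in6\eta S^\circ$. Thus $z\in q(u_j)+s_\mu+18\eta S^\circ$. Finally, $\mathbb B\subseteq S^\circ\subseteq P^\circ$. $\square$

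For $y\in Y$, call a cell *active* if one of its enclosures contains $z(t,y)$ for some $t\in[-1,2]$. For a family of cells, let $T(y)$ be the set of all $t\in[-1,2]$ for which $z(t,y)$ lies in an enclosure of some member.

The next lemma says that only a bounded number of cells are active on average over $y$, however small $\eta$ is. The family itself is allowed to depend on $y$.

**Lemma 8.** *There is a measurable function $M_\eta:Y\to[0,\infty)$, determined by $\eta$ and the $f_i$, with $\int_YM_\eta\le C$ and the following property. For every $y\in Y$ and every family of cells of tolerance $\eta$ with disjoint cores, at most $CM_\eta(y)$ cells are active, and $|T(y)|\le\eta M_\eta(y)$.*

**Proof.** Fix a maximal family of unit vectors $\nu_a$ with disjoint cores. It is finite by (1). For each $a$ and $j$, fix a critical point $z_{aj}$ of $\mathbb R^{n+2}$ with direction $\nu_a$ and order $j$. Define
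$$\Gamma_{aj}=z_{aj}+5000\,\eta S(\nu_a)^\circ,\qquad M_\eta(y)=\frac1\eta\sum_{a,j}\big|\{t\in[-1,2]:z(t,y)\in\Gamma_{aj}\}\big| .$$
The map $(t,y)\mapsto z(t,y)$ is injective, with Jacobian $(1+y_1)^{-p-1}\ge2^{-p-1}$. Lemma 6 therefore gives $\int_YM_\eta\le C$.

Assign each cell of the given family to an index $a$ such that their cores meet. This is possible by maximality. By Lemma 5(ii), the core of the cell lies in $\nu_a+33\kappa S(\nu_a)$ and contains a translate of $\frac\kappa{16}S(\nu_a)$. Comparing volumes, at most $528^p$ cells are assigned to each $a$.

Lemma 5(ii) also gives $\nu_a\in\mu+\frac12S(\mu)$ and $P^\circ\subseteq128S(\nu_a)^\circ$. By Lemma 7, $z_{aj}\in Z_j$. Hence
$$Z_j+\eta\mathbb B\subseteq z_{aj}+38\eta P^\circ+\eta\mathbb B\subseteq\Gamma_{aj}.$$
This proves $|T(y)|\le\eta M_\eta(y)$.

If the cell is active, say $z(t,y)\in Z_j$, then $z(t',y)\in\Gamma_{aj}$ whenever $|t'-t|\le\eta$. The pair $(a,j)$ then contributes at least $\min\{1,3/\eta\}\ge1/R$ to $M_\eta(y)$. This bounds the number of active cells. $\square$

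## 3. Algorithms and Complexity

We use three known results.

**Theorem 1** ([25]; [3, Lemma 8]). *Let $M$ be real symmetric of order $n$, with $\|M\|\le\lambda$ and $0<\eta\le\lambda$. With probability at least $1-\delta$, the randomized Lanczos method finds a unit vector $u$ with $u^TMu\ge\lambda_{\max}(M)-\eta$, using $O(\sqrt{\lambda/\eta}\log(n/\delta))$ products with $M$. If a product costs $O(m)$, the time is $O(m\sqrt{\lambda/\eta}\log(n/\delta))$.*

This applies to Hermitian matrices through their real representation.

**Theorem 2** ([26]). *Let $\psi$ be convex with $\lambda$-Lipschitz gradient, let $\chi$ be proper, closed and convex, and let $w^*$ minimize $\psi+\chi$. Starting from $0$, the accelerated proximal gradient method has error at most $2\lambda\|w^*\|^2/(N+1)^2$ after $N$ steps. Each step uses one gradient of $\psi$ and one proximal map of $\chi$.*

**Theorem 3** ([13, Theorem 1.3], using [11,12]). *Consider a quadratic program with rational data and a fixed number of quadratic inequality constraints, one of them strictly convex. Given $0<\zeta<1$, one can either prove infeasibility, or find a point that violates each constraint by at most $\zeta$ and whose value is at most the optimal value plus $\zeta$. The time is polynomial in the input length and $\log(1/\zeta)$.*

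### 3.1. The Complex CDT Subproblem

For $0\le t\le\Lambda$, define
$$\phi(t)=\min_{\|w\|\le1}\{f(w)+tg(w)\},\qquad\phi^*=\max_{[0,\Lambda]}\phi,\qquad J(\eta)=\{t\in[0,\Lambda]:\phi(t)\ge\phi^*-\eta\}.$$
Weak duality gives $\phi^*\le\mathrm{val}(\mathrm{CDT}_{\mathbb C})$. Since $\phi$ is continuous and concave, $J(\eta)$ is an interval of positive length, and
$$|J(a\eta)|\le a|J(\eta)|\qquad(a\ge1).\tag{4}$$
We evaluate $\phi$ by the method of [4,5]. We include the proof to show that the cost does not involve $t\tau$ or the linear term.

**Lemma 9.** *For $t\in[0,\Lambda]$ and $0<\eta\le4\hat\rho$, one can find $w$ with $\|w\|\le1$ and $f(w)+tg(w)\le\phi(t)+\eta$ in time $O(m\sqrt{\hat\rho/\eta}\log(n/\delta))$, with probability at least $1-\delta$.*

**Proof.** The matrix $M=A+t(B-\tau I)$ has norm at most $\hat\rho$. Use Theorem 1 to find a unit vector $u$ with $\lambda:=u^HMu-\eta/8\le\lambda_{\min}(M)$. Then
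$$f(w)+tg(w)=\psi(w)+(\lambda+t\tau)\|w\|^2,$$
where $\psi$ is a convex quadratic with quadratic part $M-\lambda I$.

If $\lambda+t\tau\ge0$, apply Theorem 2 with $\chi$ equal to the last term plus the indicator function of the ball. Its proximal map is a rescaling.

Otherwise, minimize $\psi$ over the ball within $\eta/2$. Move from this point to the sphere along $u$ or $-u$, choosing a direction in which the derivative of $\psi$ is nonpositive. The step has length at most $2$, so $\psi$ increases by at most $4u^H(M-\lambda I)u=\eta/2$. The result follows because $f+tg\ge\psi+\lambda+t\tau$ on the ball, with equality on the sphere. $\square$

Replacing $A$ by $0$ and $B$ by $\tau I$ turns $\phi$ into
$$\phi_0(t)=td+\min_{0\le s\le1}\{t\tau s^2-2s\|b+tc\|\},\qquad|\phi-\phi_0|\le\hat\rho .$$
Let $I_0=\{t\in[0,\Lambda]:\phi_0(t)\ge\max_{[0,\Lambda]}\phi_0-6\hat\rho\}$. Then
$$J(4\hat\rho)\subseteq I_0\subseteq J(8\hat\rho).\tag{5}$$
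Once $\|b\|^2$, $\|c\|^2$ and $\mathrm{Re}(b^Hc)$ are known, $I_0$ has a semialgebraic description of fixed size. Its endpoints are roots of polynomials of bounded degree and can be found in constant time.

**Algorithm 1 (dual search with increasing accuracy).**

1. Put $\eta_\ell=4\hat\rho\,2^{-\ell}$, and let $L$ be the first index with $\eta_L\le\epsilon/3$.
2. For $\ell=1,\dots,L$, take equally spaced points $t_0,\dots,t_{48}$ in $I_{\ell-1}$, including its endpoints, and do the following.
   - Compute $w_i$ by Lemma 9 at $t_i$, with accuracy $\eta_\ell$ and failure probability $\delta2^{\ell-L-1}/49$. Put $\tilde\phi_i=f(w_i)+t_ig(w_i)$.
   - Keep the points $t_i$ with $\tilde\phi_i\ge\max_j\tilde\phi_j-2\eta_\ell$. Let $I_\ell$ be their convex hull, extended by one grid step on each side within $I_{\ell-1}$.
3. Let $\mathcal W$ consist of $\hat w$ and the vectors $w_i$ of the last round. Find a basic optimal solution of
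$$\min\Big\{\sum_{w\in\mathcal W}\alpha_wf(w):\ \sum_w\alpha_wg(w)\le0,\ \ \sum_w\alpha_w=1,\ \ \alpha\ge0\Big\}.\tag{6}$$
4. This solution has at most two nonzero weights. Apply Lemma 1 to it and output the result.

**Theorem 4.** *Let Assumption 1 hold and $0<\epsilon\le\hat\rho$. With probability at least $1-\delta$, Algorithm 1 returns a feasible point $w$ of $(\mathrm{CDT}_{\mathbb C})$ with $f(w)\le\mathrm{val}(\mathrm{CDT}_{\mathbb C})+\epsilon$, in time*
$$O\Big(m\sqrt{\frac{\rho+\beta\Lambda}{\epsilon}}\,\log\frac n\delta\Big).$$

**Proof.** All calls to Lemma 9 succeed with probability at least $1-\delta$. Assume that they do. We first show by induction that
$$J(\eta_\ell)\subseteq I_\ell,\qquad|I_\ell|\le6|J(\eta_\ell)| .$$
For $\ell=0$ this follows from (4) and (5).

In round $\ell$ write $\eta=\eta_\ell$. The grid step satisfies $s\le6|J(2\eta)|/48\le|J(\eta)|/4$. So every point of $J(\eta)$ is within $s$ of a grid point lying in $J(\eta)$. It follows that $|\max_j\tilde\phi_j-\phi^*|\le\eta$. All grid points in $J(\eta)$ are therefore kept, and all kept points lie in $J(4\eta)$. Hence $J(\eta)\subseteq I_\ell$ and $|I_\ell|\le4|J(\eta)|+2s\le6|J(\eta)|$.

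Now consider the last round, and put
$$\Phi(t)=\min_{w\in\mathcal W}\{f(w)+tg(w)\}.$$
This function is concave, is at least $\phi$ on $[0,\Lambda]$, and satisfies $\Phi(t_i)\le\phi(t_i)+\eta$. We claim that $\Phi(t)\le\phi^*+3\eta$ for all $t\ge0$. There are three cases.

- Let $t\in I_{L-1}$. Some endpoint $a$ of $J(\eta)$ is at distance at least $2s$ from $t$. So some grid point has the form $t_i=\alpha t+(1-\alpha)a$ with $\frac12\le\alpha\le1$. Concavity gives $\phi^*+\eta\ge\alpha\Phi(t)+(1-\alpha)(\phi^*-\eta)$, which implies the claim.
- Let $t$ lie beyond an endpoint $a\in(0,\Lambda)$ of $I_{L-1}$. Since $J(2\eta)\subseteq I_{L-1}$, continuity gives $\phi(a)\le\phi^*-2\eta$, so $\Phi(a)<\phi^*$. But $\Phi\ge\phi^*$ at a maximizer of $\phi$, which lies in $I_{L-1}$. By concavity, $\Phi(t)<\phi^*$.
- Let $t\ge\Lambda$. Then $\Phi(t)\le f(\hat w)-\Lambda\gamma\le-\rho-2\|b\|\le\phi(0)\le\phi^*$.

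By linear programming duality, the value of (6) is $\max_{t\ge0}\Phi(t)\le\mathrm{val}(\mathrm{CDT}_{\mathbb C})+\epsilon$. Lemma 1 yields a feasible point with at most this value. The running time is
$$O\Big(\sum_{\ell=1}^Lm\,2^{\ell/2}\big(\log(n/\delta)+L-\ell\big)\Big)=O\big(m\,2^{L/2}\log(n/\delta)\big),$$
and $2^L=O(\hat\rho/\epsilon)$. $\square$

**Remark 1.** For UCDT, take $\tau=1$ and $\beta=0$. Take $\hat w$ to be the projection of $-c$ onto the unit ball, which minimizes $g$ there. Under the Slater condition of [1], Theorem 4 then reduces to [1, Theorem 5], with no dependence on $b$, $c$, $d$ or $\gamma$.

### 3.2. A Fixed Number of Arbitrary Constraints

We return to $\mathrm{QP}(y)$ with $\rho=1$. The algorithm needs three subroutines.

**Lemma 10.** *Let $\|\nu\|\le2$ and $0<\eta\le2R$. With probability at least $1-\delta$, one can find orthonormal vectors $u_1,\dots,u_p$ with*
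$$\sum_{i\le j}\nu\cdot q(u_i)\ge\sigma_j(\nu)-\frac{\eta}{16p}\qquad(1\le j\le p),$$
*and hence estimate $F(\nu)$ within $\eta/16$. This takes $O(\eta^{-1/2}\log(n/\delta))$ matrix–vector products and time $O(m\eta^{-1/2}\log(n/\delta))$.*

**Proof.** Obtain $u_i$ from Theorem 1, with accuracy $\eta/(16p^2)$, applied to the compression of $H(\nu)$ to $\{u_1,\dots,u_{i-1}\}^\perp$. By the Courant–Fischer theorem, the largest eigenvalue of this compression is at least the $i$th largest eigenvalue of $H(\nu)$. $\square$

**Lemma 11.** *From $N$ cells of tolerance $2\eta$, one can construct at most $CN$ cells of tolerance $\eta$ with disjoint cores, whose regions cover all unit vectors in the old regions. The construction uses at most $CN$ calls to Lemma 10 and $O(N^2)$ further operations. It is correct whenever these calls succeed.*

**Proof.** Operations on polytopes in $\mathbb R^p$ with boundedly many vertices take constant time. If the columns of $\Pi$ are $p$ vertices of $P$ with the largest absolute determinant, then $\Pi[-\frac1p,\frac1p]^p\subseteq P\subseteq\Pi[-1,1]^p$. Grids in these coordinates supply the coverings below, with sizes depending only on $p$.

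*Candidates.* For each old cell $(\mu,P)$, cover its region by at most $C$ translates of $2^{-13}P$. From each translate that contains a unit vector of the region, choose one such vector $\mu'$. The sets $\mu'+2^{-12}P$ cover all unit vectors of the region. With $S'=S_\eta(\mu')$, Lemma 5(i), (1) and (3) give
$$\tfrac18P\subseteq S'\subseteq32P.\tag{7}$$

*Polytopes.* Choose a set $\mathcal N$ of at most $C$ points with $32P\subseteq\mathcal N+\frac1{64}P$. For each $h\in\mathcal N\cap\mathbb B$, estimate $D_{\mu'}(h)$ within $\eta/4$ by Lemma 10. Accept $h$ if the estimate is at most $3\eta/4$. Let $P'$ be the convex hull of the accepted points and their negatives.

Then $P'\subseteq S'$, and every point of $\mathcal N\cap\frac12S'$ is accepted. By (7), each point of $\frac14S'$ lies in $h+\frac18S'$ for some $h\in\mathcal N$. This $h$ belongs to $\frac38S'$, so it is accepted. Thus $\frac14S'\subseteq P'+\frac18S'$, and comparing support functions gives $S'\subseteq8P'$. A call to Lemma 10 at $\mu'$ completes the cell.

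*Thinning.* Scan the candidates from all old cells in any order. Discard $\mu''$ if it lies in $\mu'+\frac1{16}P'$ for a candidate $\mu'$ that has already been retained. In that case, by (7) and Lemma 5(i), the polytope $P$ of the old cell that produced $\mu''$ satisfies
$$P\subseteq8S_\eta(\mu'')\subseteq32S'\subseteq256P' .$$
So $\mu''+2^{-12}P\subseteq\mu'+\frac18P'$, and the covering is preserved. For a retained candidate, the same inclusion with $\mu''=\mu'$ follows directly from (7).

Finally, suppose the cores of two retained candidates meet, with $\mu'$ scanned before $\mu''$. Lemma 5(ii) gives $\mu''-\mu'\in136\kappa P'\subseteq\frac1{16}P'$. Then $\mu''$ would have been discarded. $\square$

**Lemma 12.** *Let $E\subseteq\mathbb R^n$ be spanned by $r$ given vectors, and let $0<\zeta<1$. There is a procedure that either returns a feasible point of $\mathrm{QP}(y)$ or reports failure, using $O(r)$ matrix–vector products and $O(nr^2)+(r+\log(2/\zeta))^{O(1)}$ other operations. If some $w\in E$ satisfies $f_i(w)\le y_i-\zeta$ for $1\le i\le k$, the procedure returns a point of value at most $f_0(w)+\zeta$.*

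**Proof.** Express $f_0$ and the functions $f_i-y_i+\zeta/2$ in an orthonormal basis of $E$. Round their coefficients to $O(\log(2r/\zeta))$ bits, so that each function changes by at most $\zeta/4$ on the ball of radius $2$. The quadratic part of $f_1$ remains the identity.

Apply Theorem 3 with a rational tolerance in $[\zeta/8,\zeta/4]$, requiring the rounded constraint functions to be nonpositive. Any returned point satisfies the original constraints. A point $w$ as in the statement is feasible for the rounded problem, and the total loss in the objective is at most $3\zeta/4$. $\square$

In the following algorithm, $\eta_\ell=2R\,2^{-\ell}$ and $\ell_\epsilon=\lceil\log_2(1/\epsilon)\rceil$. The calls to Lemma 10 at level $\ell$ share a failure probability of $\frac13\delta\,2^{-|\ell-\ell_\epsilon|}$ equally. These probabilities sum to at most $\delta$.

**Algorithm 2 (refinement of active cells).**

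1. Fix a symmetric polytope $P\subseteq\mathbb B\subseteq8P$, and at most $C$ unit vectors $\mu$ such that the sets $\mu+\frac18P$ cover the unit sphere. By (1), $S_{\eta_0}(\mu)=\mathbb B$. Use Lemma 10 to complete these to the cells of level $0$. Set $\ell=0$.
2. Find the active cells of level $\ell$ and their set $T_\ell=T(y)$, which is a finite union of intervals.
3. If $|T_\ell|\ge\epsilon/2$, apply Lemma 11 to the active cells to obtain the cells of level $\ell+1$. Increase $\ell$ and return to step 2.
4. Let $E_0\subseteq\mathbb R^n$ be spanned by the $v$-components of the vectors $u_i$ of all cells constructed. If $E_0\ne\mathbb R^n$, adjoin any vector outside $E_0$ to obtain a subspace $E$. Otherwise put $E=E_0$.
5. Apply Lemma 12 to $E$ with $\zeta=\min\{\eta_\ell,\epsilon\}/(8p)$. Output its point, or "infeasible" if it reports failure.

For general $\rho$, we run the algorithm on $f_0/\rho$ with accuracy $\epsilon/\rho$. An answer is *correct* if it is a feasible point of value at most $\mathrm{val}(\mathrm{QP}(y))+\epsilon$, or a true statement of infeasibility. We can now prove the main result.

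**Theorem 5.** *Let Assumption 2 hold and $0<\epsilon\le\rho$.*

*(i) For every $y\in Y$, the probability that Algorithm 2 gives an incorrect answer is at most $\delta$.*

*(ii) For each $\theta\in(0,\frac12]$ there is a set $Y_\theta\subset Y$ of Lebesgue measure at most $\theta$, determined by $\theta$, $\epsilon$, $\rho$ and the $f_i$, with the following property. For every $y\in Y\setminus Y_\theta$, with probability at least $1-\delta$, the algorithm stops with a correct answer after*
$$O\Big(\theta^{-3/2}\sqrt{\frac\rho\epsilon}\,\log\frac n{\delta\theta}\Big)$$
*matrix–vector products, and in total time*
$$O\Big(\theta^{-C}\,m\sqrt{\frac\rho\epsilon}\,\log\frac n\delta\Big).$$
*The constant $C$ and the implied constants depend only on $k$. The algorithm does not need to know $\theta$.*

**Proof.** Take $\rho=1$, and assume that all calls to Lemma 10 succeed.

(i) Suppose the algorithm stops at level $\ell$. If $\mathrm{QP}(y)$ is infeasible, Lemma 12 reports failure and the answer is correct.

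Otherwise $t^*=\mathrm{val}(\mathrm{QP}(y))$ lies in $[-1,1]$. Since $|T_\ell|<\epsilon/2$, we can choose
$$t\in[t^*,t^*+\epsilon/2]\setminus T_\ell .$$
Consider the cells of level $\ell$ together with the inactive cells of earlier levels. By Lemma 11 and induction, their regions cover the unit sphere. None of their enclosures contains $z(t,y)$, and their tolerances are at least $\eta_\ell$.

The space $V=\mathbb R\times E_0\times\mathbb R$ contains the vectors of all these cells. Let $\mathcal O$ be the open ball of radius $\eta_\ell$ about $z(t,y)$. By Lemma 7, $\mathcal O$ contains no critical point of any subspace containing $V$. By Lemma 2, $z(t,y)\in W(\mathbb R^{n+2})$. Lemma 4 therefore gives
$$\mathcal O\subseteq W(\mathbb R\times E\times\mathbb R).$$

Let $y'=y-\zeta(1,\dots,1)$. Each coordinate of $z(t,y')-z(t,y)$ has absolute value at most $3\zeta/(1-\zeta)\le6\zeta$. Since $6\sqrt p\,\zeta<\eta_\ell$, we have $z(t,y')\in\mathcal O$. Lemma 2 gives $w\in E$ with $f_0(w)\le t$ and $f_i(w)\le y_i-\zeta$ for $1\le i\le k$. Lemma 12 then returns a feasible point of value at most $t+\zeta\le t^*+\epsilon$.

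(ii) Let $C_0\ge1$ bound the integrals in Lemma 8. Let $L$ be the first index with $2C_0\eta_L/\theta<\epsilon/2$, so that $L\ge1$ and $2^L=\Theta(1/(\theta\epsilon))$. Define
$$Y_\theta=\Big\{y\in Y:\sum_{\ell=1}^L\frac{M_{\eta_\ell}(y)}{(L-\ell+1)^2}>\frac{2C_0}\theta\Big\}.$$
By Markov's inequality, $Y_\theta$ has measure at most $\theta$.

Let $y\notin Y_\theta$. If level $L$ is reached, Lemma 8 gives $|T_L|\le2C_0\eta_L/\theta<\epsilon/2$. So the algorithm stops at level $L$ or earlier.

By Lemmas 8 and 11, level $\ell\le L$ has $O((L-\ell+2)^2/\theta)$ cells and calls. Moreover, $|\ell-\ell_\epsilon|\le L-\ell+\log_2(1/\theta)+O(1)$. The number of products used by Lemma 10 is therefore
$$O\Big(\sum_{\ell=0}^L\frac{(L-\ell+2)^2}\theta\,2^{\ell/2}\Big(\log\frac n{\delta\theta}+L-\ell\Big)\Big)=O\Big(\frac{2^{L/2}}\theta\log\frac n{\delta\theta}\Big).$$
The space $E$ has $r=O(L^3/\theta)$ generators, so the products in Lemma 12 fit within the same bound. This proves the product count, and these computations take time $O(m)$ times that bound.

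The remaining work in step 2 and in Lemmas 11 and 12 is $O\big(n(\theta^{-1}\log(2/\epsilon))^{C}\big)$. Since $n\le m$ and $\log^C(2/\epsilon)=O(\epsilon^{-1/2})$, the time bound follows. $\square$

**Remark 2.** Removing a small set of right-hand sides does not restore strong duality. Take $k=2$ and
$$f_0(w)=-\tfrac12(w_1^2+w_1),\qquad f_2(w)=\tfrac1{10}(\|w\|^2+9w_1),$$
a problem over two real balls. For $y\in Y$ near $(1,0)$ it is feasible, and its feasible points satisfy $-1\le w_1\le10y_2/9$. So its value exceeds $-0.1$.

The Shor relaxation allows $ww^T$ to be replaced by $y_1e_1e_1^T$, with $w=\frac19(10y_2-y_1)e_1$. The resulting value is close to $-4/9$. The gap thus persists on a set of positive measure.

**Remark 3.** If $y$ is random with density at most $\varphi$ on $Y$, then it falls in $Y_\theta$ with probability at most $\varphi\theta$. The matrices are not perturbed, so their sparsity is retained.

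**Remark 4.** When $b_0=0$, $f_2=\dots=f_k=0$, $y_1\ge\frac12$ and $y_2,\dots,y_k\ge0$, problem $\mathrm{QP}(y)$ is an extreme eigenvector problem. For $n$ at least a polynomial in $\rho/\epsilon$, this requires $\Omega(\sqrt{\rho/\epsilon}\log n)$ matrix–vector products [27]. These right-hand sides have measure $\frac12$. So for fixed $k$, $\delta$ and $\theta<\frac12$, the product count in Theorem 5 has the optimal order.

## 4. Conclusions

The time bound of Xu, Ma and Yang extends to the general complex CDT subproblem with a known Slater point, with $\rho$ replaced by $\hat\rho$. For most right-hand sides, the same dependence on $m$, $n$, $\epsilon$ and $\delta$ holds for real and complex problems on a ball with any fixed number of quadratic constraints.

Theorem 5 gives no running time for the exceptional right-hand sides, and a prescribed $y$ may be exceptional. Its constants grow quickly with $k$, and we have not implemented either algorithm. Natural next steps are to find the best dependence on $\theta$ and to obtain the same guarantee with the radius held fixed.

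## References

1. Xu, Z.; Ma, C.; Yang, M. Linear-time algorithm for complex uniform CDT subproblem based on hidden convexity. MDPI, published 14 July 2026.
2. Celis, M.R.; Dennis, J.E.; Tapia, R.A. A trust region strategy for nonlinear equality constrained optimization. In *Numerical Optimization 1984*; SIAM, 1985; pp. 71–82.
3. Hazan, E.; Koren, T. A linear-time algorithm for trust region problems. *Math. Program.* **2016**, *158*, 363–381; arXiv:1401.6757.
4. Wang, J.; Xia, Y. A linear-time algorithm for the trust region subproblem based on hidden convexity. *Optim. Lett.* **2017**, *11*, 1639–1646.
5. Ho-Nguyen, N.; Kılınç-Karzan, F. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.* **2017**, *27*, 1485–1512.
6. Jiang, R.; Li, D. A linear-time algorithm for generalized trust region subproblems. *SIAM J. Optim.* **2020**, *30*, 915–932.
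7. Wang, A.L.; Kılınç-Karzan, F. The generalized trust region subproblem: solution complexity and convex hull results. *Math. Program.* **2022**, *191*, 445–486.
8. Yuan, Y. On a subproblem of trust region algorithms for constrained optimization. *Math. Program.* **1990**, *47*, 53–63.
9. Burer, S.; Anstreicher, K. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.
10. Burer, S. A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. *Math. Program.* **2025**, *211*, 157–179.
11. Barvinok, A.I. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.* **1993**, *10*, 1–13.
12. Grigoriev, D.; Pasechnik, D.V. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complex.* **2005**, *14*, 20–52.
13. Bienstock, D. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.* **2016**, *26*, 488–498; arXiv:1406.6429.
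14. Sakaue, S.; Nakatsukasa, Y.; Takeda, A.; Iwata, S. Solving generalized CDT problems via two-parameter eigenvalues. *SIAM J. Optim.* **2016**, *26*, 1669–1694.
15. Consolini, L.; Locatelli, M. On the complexity of quadratic programming with two quadratic constraints. *Math. Program.* **2017**, *164*, 91–128.
16. Beck, A.; Eldar, Y.C. Strong duality in nonconvex quadratic optimization with two quadratic constraints. *SIAM J. Optim.* **2006**, *17*, 844–860.
17. Huang, Y.; Zhang, S. Complex matrix decomposition and quadratic programming. *Math. Oper. Res.* **2007**, *32*, 758–768.
18. Bachoc, F.; Cesari, T.; Colomboni, R.; Paudice, A. A near-optimal algorithm for univariate zeroth-order budget convex optimization. arXiv:2208.06720, 2022.
19. Carpentier, A.; Rouyer, C.; Tsybakov, A.; Akhavan, A. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938, 2026.
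20. Spielman, D.A.; Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **2004**, *51*, 385–463.
21. Kangal, F.; Meerbergen, K.; Mengi, E.; Michiels, W. A subspace method for large-scale eigenvalue optimization. *SIAM J. Matrix Anal. Appl.* **2018**, *39*, 48–82.
22. Bárány, I.; Larman, D.G. Convex bodies, economic cap coverings, random polytopes. *Mathematika* **1988**, *35*, 274–291.
23. Arya, S.; da Fonseca, G.D.; Mount, D.M. Optimal approximate polytope membership. arXiv:1612.01696, 2016.
24. Arya, R.; Arya, S.; da Fonseca, G.D.; Mount, D.M. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459, 2019.
25. Kuczyński, J.; Woźniakowski, H. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* **1992**, *13*, 1094–1122.
26. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
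27. Simchowitz, M.; El Alaoui, A.; Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. STOC 2018*; arXiv:1804.01221.
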